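# The Degree of Sum-of-Squares Certificates for Epistemic Privacy and the FKG Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evfimievski, Fagin, and Woodruff proposed to verify the safety of a database disclosure by searching for a Positivstellensatz refutation of low degree. We prove unconditional limits on this method for log-supermodular priors, in their encoding with one variable for each of the $N=2^n$ possible databases.

Disclosing that one record is absent never raises the probability that another is present. We show that refuting the contrary requires degree greater than $N/4$. More generally, if the audited and disclosed properties both ignore the same $m\ge2$ records, then degree $2^m$ clears only the disclosures that are safe for all priors.

The bound holds even for certificates with an arbitrary nonzero multiplier from the cone of the constraints, and for these it is tight up to a factor of two. Every instance of the FKG inequality for events on $\{0,1\}^n$ has such a certificate of degree $2N$, so the worst-case certificate degree is $\Theta(N)$.

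Approximation does not restore constant degree. For the two-record disclosure, bounding the covariance by $2^{-cn^2}$, for a suitable constant $c$, requires a refutation of degree $N^{1/3-o(1)}$. Bounding it by any constant below the trivial value $1/4$ requires degree $(\lg N)^{\Omega(1)}$.

General Terms: Security, Theory

Additional Key Words and Phrases: Auditing, correlation inequalities, proof complexity, sums of squares

## 1. *Introduction*

An auditor who clears a database query should be able to justify her decision. Under *epistemic privacy* [Evfimievski et al. 2010], she has to show that a user who learned a property $B$ of the database gained no confidence in a sensitive property $A$. That is, she has to prove

$$P[A\cap B]\le P[A]\,P[B] \tag{1}$$

for every admissible prior $P$. When the admissible priors are described by polynomial inequalities, the Positivstellensatz guarantees that (1), if true, follows from a single polynomial identity. The *sum-of-squares heuristic* in Section 6.3 of that article searches for such an identity of degree at most $D$ by semidefinite programming. It is their general-purpose test, and its efficiency depends on $D$ being small.

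Consider a hospital database that lists the patients who have a certain infection. The sensitive property is that Bob is listed, and Alice learns that Carol is not. Suppose that Alice's prior is *log-supermodular*, which rules out negative dependence between records. Then the disclosure is safe. This is a basic case of the FKG inequality [Fortuin et al. 1971], and of Corollary 5.12 of Evfimievski et al. [2010].

We show that the heuristic cannot clear this disclosure until its degree is a constant fraction of the number of possible databases. Each additional patient, although mentioned in neither property, doubles the lower bound.

1.1. ALGEBRAIC PROOFS OF INEQUALITIES. Several central results on the Boolean cube have versions with constant-degree sum-of-squares proofs, in which the variables are the values of the function under study. Examples include hypercontractivity [Barak et al. 2012] and the KKL theorem [O'Donnell and Zhou 2013]. On the other hand, systems of parity equations can require degree linear in the number of variables [Grigoriev 2001], and specially designed systems over the reals require exponential degree [Grigoriev and Vorobjov 2001]. We find that the FKG inequality needs linear degree, although its variables are continuous and its usual proof is a short induction.

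The closest earlier work concerns combinatorial interpretations. Ikenmeyer and Pak [2022, Proposition 2.5.1] showed that the difference of the two sides in the Four Functions Theorem [Ahlswede and Daykin 1978] has no counting interpretation in a restricted, oblivious model. Gladkov [2025, Chapter 6] obtained an analogue for the FKG inequality. Those obstructions already occur in small fixed dimension. Chan and Pak [2026] survey them, together with an earlier formula of Yang and Klein for the difference in the FKG inequality, and point out that the standard proofs divide by quantities that may vanish. Our results measure how much division is needed as the dimension grows. We know of no earlier growing lower bound, or linear upper bound, on the degree of certificates for the FKG inequality.

Some of our tools are familiar. Comparing leading terms is a standard way to exclude sum-of-squares identities; O'Donnell and Zhou [2013] give small examples. The use of polynomial approximation near a singular point, as in Section 5, goes back to Stengle [1996]; see also Baldi and Slot [2023]. Our contribution on the lower-bound side is to place exponentially many independent singularities inside a single instance of the FKG inequality.

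1.2. SUMMARY OF RESULTS. Section 2 defines the *refutations* that the heuristic looks for, and the more liberal notion of a *certificate*.

Section 3 proves that both require degree greater than $N/4$ for the example above. At this degree the usual dense semidefinite program has size $2^{\Omega(N)}$. We then determine exactly which disclosures have low-degree refutations when some records are irrelevant, and obtain a lower bound for the Four Functions Theorem.

Section 4 constructs certificates of degree $N/2$ for the example, and of degree $2N$ for any up-set and down-set. They become refutations of at most twice the degree if the auditor adds the harmless assumption that the prior has full support.

Section 5 treats an auditor who only wants (1) to hold up to an additive error. No constant degree gives her any nontrivial constant error bound.

All these results concern the stated proof system and encoding. They need no complexity assumption, and they do not restrict other ways of testing safety.

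## 2. *Priors and Certificates*

*Priors.* Let $\Omega=\{0,1\}^n$ and $N=2^n$, with $n\ge2$. We write $\wedge,\vee$ for the bit-wise operations, $|x|$ for the Hamming weight, $AB$ for $A\cap B$, and $\bar A$ for $\Omega-A$. There is a variable $p_x$ for each $x\in\Omega$. Put

$$p[A]=\sum_{x\in A}p_x,\qquad Z=p[\Omega],\qquad \Delta_{x,x'}=p_{x\wedge x'}\,p_{x\vee x'}-p_x\,p_{x'} .$$

The family $\Pi^+$ of log-supermodular priors is defined by $Z=1$, $p_x\ge0$, and $\Delta_{x,x'}\ge0$. The *gain* of a pair $(A,B)$ is the quadratic form

$$f=Z\,p[AB]-p[A]\,p[B]=p[AB]\,p[\bar A\bar B]-p[A\bar B]\,p[\bar AB].$$

On any distribution it is the covariance of two events, and so is at most $1/4$.

The pair is *safe* if $f\le0$ on $\Pi^+$. It is *unconditionally safe* if $AB=\varnothing$ or $A\cup B=\Omega$. By Theorem 3.12 of Evfimievski et al. [2010], these are the pairs that need no assumption on the prior.

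The *two-record pair* is $A=\{x: x_1=1\}$, $B=\{x:x_2=0\}$. For this pair we write a world as $uv\alpha$, where $u,v$ are bits and $\alpha\in\{0,1\}^{n-2}$ is its *context*. With $P_{uv}=\sum_\alpha p_{uv\alpha}$, the gain is

$$f=P_{10}P_{01}-P_{00}P_{11}. \tag{2}$$

*Certificates.* The *generators* are the variables $p_x$ and the polynomials $\Delta_{x,x'}$ for incomparable $x,x'$. A *term* is a product $q^2g_1\cdots g_r$, where $q$ is a real polynomial, $r\ge0$, and the $g_i$ are generators. Let $\mathcal A$ be the cone of finite sums of terms.

*Definition* 2.1. For $\gamma\ge0$, a *$\gamma$-refutation* for $(A,B)$ is an identity

$$\sigma_0+\sigma_1\,(f-\gamma)+G^2=0\quad\text{on the hyperplane } Z=1, \tag{3}$$

where $\sigma_0,\sigma_1\in\mathcal A$ and $G=(f-\gamma)^k$ for some $k\ge0$. It has *degree at most $D$* if $G^2$ and the terms of $\sigma_0$ have degree at most $D$, and the terms of $\sigma_1$ have degree at most $D-2$. A *refutation* is a $0$-refutation. In a *full-support refutation*, $G$ may be $f^k$ times a monomial.

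By the Positivstellensatz [Stengle 1974], a $\gamma$-refutation exists if and only if $f\le\gamma$ on $\Pi^+$. Identity (3) is what Theorem 6.9 of Evfimievski et al. [2010] provides for the system $p\in\Pi^+$, $f-\gamma\ge0$, $f-\gamma\ne0$, except that we do not charge for using $Z=1$. Full-support refutations correspond to adding the conditions $p_x\ne0$.

*Definition* 2.2. A *certificate* for $(A,B)$ is an identity $\sigma_0+\sigma_1f=0$ on the hyperplane $Z=1$, where $\sigma_0,\sigma_1\in\mathcal A$ and the *multiplier* $\sigma_1$ does not vanish identically on that hyperplane. Its degree is defined as above.

**PROPOSITION 2.3.** *A pair that has a certificate is safe. If a pair is not unconditionally safe, then each of its refutations, full-support or not, yields a certificate of no larger degree.*

PROOF. We first note that $\Pi^+$ is the closure of its interior in the hyperplane. Given a prior in $\Pi^+$, flip each bit independently with small probability $\varepsilon$. The joint distribution of the old and new worlds is log-supermodular, and by the Four Functions Theorem so is the distribution of the new world. It has full support. Reweighting it by $(1+\varepsilon)^{|x|^2}$ makes all generators strictly positive.

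The multiplier of a certificate is therefore positive on a dense subset of $\Pi^+$. There $f=-\sigma_0/\sigma_1\le0$, and safety follows by continuity.

For the second claim, absorb $G^2$ into $\sigma_0$. If $\sigma_1$ vanished on the hyperplane, then (3) would force $G$ to vanish on $\Pi^+$, and hence on the hyperplane. This is impossible, because $f$, and therefore $G$, is a nonzero form. □

*Remark* 2.4. An identity of degree at most $D$ can be *homogenized* by substituting $p/Z$ for $p$ and multiplying by $Z^D$. The generators are forms and $Z$ is a sum of generators, so terms become sums of terms. The polynomial $f-\gamma$ becomes $f-\gamma Z^2$. The result holds on all of $\mathbb R^N$ and still has degree at most $D$.

A pair *ignores* a coordinate if membership in neither set depends on it. The next proposition shows that the two-record pair occurs inside every other interesting pair.

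**PROPOSITION 2.5.** *Suppose that $(A,B)$ is safe, is not unconditionally safe, and ignores $m$ given coordinates. A $\gamma$-refutation for $(A,B)$ yields one of no larger degree for the two-record pair on $\{0,1\}^{m+2}$.*

PROOF. Choose $\omega_1\in AB$ and $\omega_2\in\bar A\bar B$ that are zero in the given coordinates. Proposition 5.9 of Evfimievski et al. [2010] states that, for a safe pair, one of $\omega_1\wedge\omega_2$ and $\omega_1\vee\omega_2$ lies in $A\bar B$ and the other in $\bar AB$. Letting the $m$ coordinates vary in these four worlds gives a sublattice $L\cong\{0,1\}^{m+2}$.

Set $p_x=0$ for $x\notin L$. The gain becomes (2). If $x,x'\in L$, then $\Delta_{x,x'}$ is unchanged. Otherwise it becomes zero or a product of two variables. Thus (3) becomes the required identity. □

## 3. *The Lower Bound*

**THEOREM 3.1.** *Every certificate for the two-record pair has degree greater than $N/4$. So does every refutation, full-support or not.*

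Here is the idea. We pass to a limit in which context $\alpha$ has weight $\lambda_\alpha$ and contributes an amount $y_\alpha$ to the covariance of the two records. In this limit, the only generator that constrains $y_\alpha$ is $\lambda_\alpha y_\alpha$. To conclude that $\sum_\alpha y_\alpha\ge0$, a certificate has to divide by every weight.

**LEMMA 3.2.** *Let $f$ be as in (2). If $\sigma_0,\sigma_1\in\mathcal A$, $\sigma_1\neq0$, and $\sigma_0+\sigma_1f$ is the zero polynomial, then $\deg\sigma_1\ge N/4-1$.*

PROOF. Introduce a variable $t$, and variables $\lambda_\alpha,a_\alpha,b_\alpha,y_\alpha$ for each context. Substitute

$$p_{uv\alpha}=\lambda_\alpha(1+t^2a_\alpha)^u(1+t^2b_\alpha)^v+uv\,t^3y_\alpha . \tag{4}$$

Every array with all $p_{00\alpha}\neq0$ has this form, so nonzero polynomials remain nonzero. A polynomial of degree $e$ in $p$ has total degree at most $e$ in $\lambda$.

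Regard the results as polynomials in $(t,\lambda)$ with coefficients in $\mathbb R[a,b,y]$. List the contexts so that $\beta$ precedes $\alpha$ whenever $\beta>\alpha$. The first is the top context $\top$. The *leading monomial* $\mathrm{lm}(h)$ of a nonzero polynomial $h$ is found by minimizing the exponent of $t$, and then maximizing the exponent vector of $\lambda$ lexicographically. Denote its coefficient by $\mathrm{lc}(h)$. Both $\mathrm{lm}$ and $\mathrm{lc}$ are multiplicative.

For incomparable worlds $x=uv\alpha$ and $x'=u'v'\beta$, expanding (4) gives:

| Generator | lm | lc |
|---|---|---|
| $p_{uv\alpha}$ | $\lambda_\alpha$ | $1$ |
| $\Delta_{x,x'}$ with $\alpha,\beta$ incomparable | $\lambda_{\alpha\wedge\beta}\lambda_{\alpha\vee\beta}$ | $1$ |
| $\Delta_{x,x'}$ with $\alpha<\beta$ | $t^2\lambda_\alpha\lambda_\beta$ | $u(1-u')(a_\beta-a_\alpha)+v(1-v')(b_\beta-b_\alpha)$ |
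| $\Delta_\alpha:=\Delta_{10\alpha,\,01\alpha}$ | $t^3\lambda_\alpha$ | $y_\alpha$ |

In the third row, incomparability of $x,x'$ means that at least one of $u(1-u')$ and $v(1-v')$ equals $1$.

Put $Y=\sum_\alpha y_\alpha$. In (2) the contributions of orders $t^0$ and $t^2$ cancel, leaving $-f=t^3\big(\sum_\alpha\lambda_\alpha\big)Y+O(t^4)$. Hence

$$\mathrm{lm}(\sigma_0)=t^3\lambda_\top\,\mathrm{lm}(\sigma_1),\qquad \mathrm{lc}(\sigma_0)=Y\,\mathrm{lc}(\sigma_1). \tag{5}$$

Let $U$ be the nonempty open set of points $(a,b,y)$ such that $a$ and $b$ are strictly increasing functions of the context and all $y_\alpha>0$. Every leading coefficient in the table is positive on $U$. So the leading coefficient of a nonzero term is a nonzero polynomial that is nonnegative on $U$. Such polynomials cannot sum to zero. It follows that, for $i=0,1$, the coefficient $\mathrm{lc}(\sigma_i)$ is the sum of the leading coefficients of those terms of $\sigma_i$ whose leading monomial is $\mathrm{lm}(\sigma_i)$. Call these terms *dominant*.

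Suppose that $\lambda_\beta$ does not divide $\mathrm{lm}(\sigma_1)$ for some $\beta\ne\top$. By (5), it does not divide $\mathrm{lm}(\sigma_0)$ either. Then no dominant term has $\Delta_\beta$ as a factor. Consequently $\mathrm{lc}(\sigma_0)$ and $\mathrm{lc}(\sigma_1)$ are nonnegative on the larger set obtained from $U$ by dropping the condition $y_\beta>0$.

That set has a nonempty open part on which $Y<0$. There (5) forces $\mathrm{lc}(\sigma_1)=0$, which is impossible for a nonzero polynomial.

Thus $\mathrm{lm}(\sigma_1)$ is divisible by all $N/4-1$ variables $\lambda_\beta$ with $\beta\neq\top$. □

PROOF OF THEOREM 3.1. Homogenize a certificate of degree at most $D$. Lemma 3.2 gives $D-2\ge N/4-1$. The claim for refutations follows from Proposition 2.3. □

**COROLLARY 3.3.** *Suppose that $(A,B)$ ignores $m$ coordinates and that $4\le D\le2^m$. Then $(A,B)$ has a refutation of degree at most $D$ if and only if $AB=\varnothing$ or $A\cup B=\Omega$.*

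PROOF. An unconditionally safe pair has $f=-p[A\bar B]\,p[\bar AB]$, so $p[A\bar B]\,p[\bar AB]\,f+f^2=0$ is a refutation of degree at most $4$. An unsafe pair has no refutation. For the remaining pairs, combine Proposition 2.5 with Theorem 3.1. □

For example, suppose that $A$ and $B$ together mention $k$ records. Up to degree $N/2^k$, assuming log-supermodularity does not help the heuristic clear a single such disclosure.

The argument also applies to the Four Functions Theorem. Write its four functions on a finite distributive lattice $L$ as $\alpha\mapsto p_{uv\alpha}$. Its hypotheses are

$$p_{uv\alpha}\ge0,\qquad p_{00,\alpha\wedge\beta}\;p_{11,\alpha\vee\beta}-p_{10\alpha}\,p_{01\beta}\ge0,$$

and its conclusion is $P_{00}P_{11}-P_{10}P_{01}\ge0$.

**COROLLARY 3.4.** *Suppose that $\sigma_1\,(P_{00}P_{11}-P_{10}P_{01})=\sigma_0$, where $\sigma_0$ and $\sigma_1\neq0$ are sums of products of squares and hypotheses. Then $\deg\sigma_1\ge|L|-1$.*

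PROOF. The proof of Lemma 3.2 uses only that the contexts form a finite lattice. The hypotheses are among the generators for $\{0,1\}^2\times L$. □

## 4. *Certificates of Linear Degree*

**THEOREM 4.1.**

(a) *The two-record pair has a certificate of degree at most $N/2$, and a full-support refutation of degree at most $N$.*

(b) *If $A$ is an up-set and $B$ is a down-set, then $(A,B)$ has a certificate of degree at most $2N$, and a full-support refutation of degree at most $4N$.*

As in the proof of Ahlswede and Daykin [1978], we sum out one coordinate at a time. Each step multiplies two inequalities from the previous step, which threatens to square the common denominator. We avoid this by arranging that the two factors use disjoint sets of denominators.

Let $\pi$ be an array of variables indexed by $\{0,1\}^r$. For a string $c$ of length $k\le r$, let $\pi[c]$ be the sum of the entries whose index begins with $c$. Write $c^i$ for $c$ with bit $i$ flipped. For $i<j\le k$ put

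$$\delta(c;i,j)=(-1)^{c_i+c_j}\big(\pi[c]\,\pi[c^{ij}]-\pi[c^i]\,\pi[c^j]\big).$$

When $k=r$, this is the generator $\Delta$ of the two incomparable corners of the square through $c$ in directions $i,j$.

Let $Q_c$ be the product of $\pi[c']$ over all proper extensions $c'$ of $c$ of length at most $r$. Its degree is $2^{r-k+1}-2$.

**LEMMA 4.2.** *The product $Q_c\,\delta(c;i,j)$ is a polynomial with nonnegative integer coefficients in the entries of $\pi$ and the quantities $\delta(x;i',j')$, where $x\in\{0,1\}^r$ begins with $c$.*

PROOF. We use downward induction on $k$. For $k=r$ we have $Q_c=1$. For $k<r$, put $a=\pi[c0]$, $b=\pi[c1]$, and $\ell=k+1$. We claim that

$$ab\,\delta(c;i,j)=(a+b)\big(b\,\delta(c0;i,j)+a\,\delta(c1;i,j)\big)+\delta(c0;i,\ell)\,\delta(c1;j,\ell). \tag{6}$$

Write $a_i=\pi[c^i0]$, $b_i=\pi[c^i1]$, and so on. After removing the common sign $(-1)^{c_i+c_j}$, the claim reads

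$$\begin{aligned}
&ab\big((a+b)(a_{ij}+b_{ij})-(a_i+b_i)(a_j+b_j)\big)\\
&\quad=(a+b)\big(b(aa_{ij}-a_ia_j)+a(bb_{ij}-b_ib_j)\big)+(ab_i-a_ib)(ab_j-a_jb),
\end{aligned}$$

which holds by expansion.

Multiply (6) by $Q_{c0}Q_{c1}$. The left side becomes $Q_c\,\delta(c;i,j)$. Each summand on the right contains at most one factor $\delta(c0;\cdot,\cdot)$ and at most one factor $\delta(c1;\cdot,\cdot)$. Group these with $Q_{c0}$ and $Q_{c1}$, respectively, and apply the induction hypothesis. □

PROOF OF THEOREM 4.1. For (a), take $\pi=p$ and $c=00$. Then $\delta(00;1,2)=-f$, and Lemma 4.2 gives a certificate whose multiplier $Q=Q_{00}$ has degree $N/2-2$. All factors are forms, so every term has the required degree.

For (b), take $r=n+2$ and substitute

$$\pi_{00x}=p_x,\qquad \pi_{10x}=1_A(x)\,p_x,\qquad \pi_{01x}=1_{\bar B}(x)\,p_x,\qquad \pi_{11x}=1_{A\bar B}(x)\,p_x .$$

Then $\delta(00;1,2)=Z\,p[A\bar B]-p[A]\,p[\bar B]=-f$. There are three kinds of quantities $\delta(00x;i,j)$:

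- If $(i,j)=(1,2)$, the quantity is zero.
- If $i\le2<j$, it is zero or a product of two variables, because $A$ and $\bar B$ are up-sets.
- If $i>2$, it is a generator.

So Lemma 4.2 gives a certificate whose multiplier $Q=Q_{00}$ has degree $2N-2$.

In both cases $Q$ is nonzero and has nonnegative integer coefficients. Let $\mu$ be one of its monomials. Multiplying $\sigma_0+Qf=0$ by $Qf$ gives the full-support refutation

$$(Q^2-\mu^2)f^2+(Q\sigma_0)f+(\mu f)^2=0 .\qquad\square$$

*Remark* 4.3. These certificates use no squares, and the multiplier in (b) does not depend on $A$ or $B$. By Theorem 3.1, allowing arbitrary squares and tailoring the multiplier to the pair saves only a constant factor in the worst case.

## 5. *Approximate Safety*

The proof of Theorem 3.1 takes a limit, so one might suspect that the obstruction disappears once a positive gain is tolerated. The following theorem shows otherwise.

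**THEOREM 5.1.** *For the two-record pair, as $n\to\infty$:*

(a) *There is a constant $c$ such that every $\gamma$-refutation with $\gamma\le2^{-cn^2}$ has degree $\Omega(N^{1/3}/n^{1/6})$.*

(b) *For each fixed $\gamma<1/4$, every $\gamma$-refutation has degree $\Omega(n^{1/27})$.*

By Proposition 2.5, these bounds extend, with $m+2$ in place of $n$, to every safe pair that is not unconditionally safe and ignores $m$ coordinates. Part (b) means that no fixed degree excludes a prior under which Alice's confidence rises from about one half to near certainty.

5.1. PSEUDO-PRIORS. We construct random arrays that low-degree terms cannot distinguish from log-supermodular priors with positive gain.

*Definition* 5.2. A *$(D,\varepsilon)$-pseudo-prior* is a random array $p$ with positive entries, taking finitely many values, such that

$$\mathbb E\,[\,q^2g_1\cdots g_r\,]\ge0$$

for every such product of degree at most $D$ in which each $g_i$ is a generator or the form $f-\varepsilon Z^2$. We do not require $Z=1$.

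**LEMMA 5.3.** *If a $(D,\varepsilon)$-pseudo-prior exists and $\gamma<\varepsilon$, then there is no $\gamma$-refutation of degree at most $D$.*

PROOF. Homogenize (3), write $f-\gamma Z^2=(f-\varepsilon Z^2)+(\varepsilon-\gamma)Z^2$, and expand. Every summand has nonnegative expectation. One summand, coming from $G^2$, is $(\varepsilon-\gamma)^{2k}Z^D$, and its expectation is positive. So the sum is not zero. □

We need two facts about polynomials in random variables. The first gives a variable $\tau\ge1$ for which $\tau(\tau-2)$ appears nonnegative although $\tau-2$ has negative mean. Its quadratically spaced nodes resemble those in the dual polynomial for OR [Špalek 2008].

**LEMMA 5.4.** *For every integer $d\ge1$ there are a probability measure $\nu$ and a nonnegative measure $\nu'$, on a finite subset of $[1,9d^2]$, such that $\int(\tau-1)\,d\nu\le1/2$ and*

$$\int\tau(\tau-2)\,s(\tau)\,d\nu=\int s(\tau)\,d\nu'\qquad\text{for all polynomials } s \text{ with }\deg s<d .$$

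PROOF. For $0\le j\le d$ let $z_j=1+4d^2\big(1-\cos(j\pi/d)\big)$. Then $z_0=1$ and $1+8j^2\le z_j\le9d^2$. The alternating sum of a trigonometric polynomial of degree less than $d$ over the $2d$ angles $j\pi/d$ is zero. Hence there are constants $c_j$ with $|c_j|\le2$ such that

$$s(z_0)+\sum_{j=1}^dc_j\,s(z_j)=0\qquad\text{whenever }\deg s<d .$$

Put $\nu(z_j)=2/\big(z_j(z_j-2)\big)$ for $j\ge1$. Then

$$\sum_{j=1}^d(z_j-1)\,\nu(z_j)\le\sum_{j\ge1}\frac{2}{7j^2}<\frac12 .$$

In particular these masses sum to less than $1$, and we give the remaining mass to $z_0$. Finally put $\nu'(z_0)=0$ and $\nu'(z_j)=2+\nu(z_0)c_j\ge0$ for $j\ge1$. Both integrals in the statement then equal $-\nu(z_0)s(z_0)+2\sum_{j\ge1}s(z_j)$. □

The second fact says that reweighting by a square of low degree cannot shift many independent variables at once.

**LEMMA 5.5.** *Let $X_1,\dots,X_M\in[0,K]$ be independent, with means at most $1/2$. If $q(X)$ has degree at most $D/2$, then*

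$$\mathbb E\Big[q^2\sum_iX_i\Big]\le\Big(\frac{3M}4+\frac{3KD}2\Big)\,\mathbb E[q^2].$$

PROOF. Let $q_i$ be $q$ averaged over $X_i$. We have $q^2\le\frac32q_i^2+3(q-q_i)^2$, and $q_i$ is independent of $X_i$. So

$$\mathbb E[q^2X_i]\le\tfrac34\,\mathbb E[q^2]+3K\,\mathbb E[(q-q_i)^2].$$

In the orthogonal decomposition $q=\sum_Sq^{S}$ of Efron and Stein [1981], only sets with $|S|\le D/2$ occur. Therefore

$$\sum_i\mathbb E[(q-q_i)^2]=\sum_S|S|\,\mathbb E[(q^{S})^2]\le\frac D2\,\mathbb E[q^2].\qquad\square$$

**PROPOSITION 5.6.** *Let $d=D+1$, and suppose that $M=\binom mr\ge126\,d^3$. Put*

$$K=9d^2,\qquad R=9K^2,\qquad H=6K(mR)^r,\qquad \varepsilon=(80Hm)^{-2}.$$

*Then there is a $(D,\varepsilon)$-pseudo-prior for the two-record pair on $\{0,1\}^{m+2}$.*

PROOF. Let $\xi=1/(8Hm^2)$ and $\eta=\xi/4$, so that $\varepsilon=\eta/(200H)$. Call a context $\alpha$ *active* if $|\alpha|=r$. For the active contexts, draw independent variables $\tau_\alpha\in[1,K]$ from $\nu$, and put $\ell_\alpha=2\tau_\alpha$ and $y_\alpha=\tau_\alpha-2$. For the others, put $\ell_\alpha=1$ and $y_\alpha=0$. Define

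$$W_\alpha=(mR)^{r-|\alpha|}R^{\max(|\alpha|-r,\,0)},\qquad a_\alpha=(1+\xi)^{|\alpha|},$$

$$\hat p_{uv\alpha}=W_\alpha\,a_\alpha^{u+v},\qquad p_{uv\alpha}=\ell_\alpha\,\hat p_{uv\alpha}+uv\,\eta\,y_\alpha .$$

Each entry of $p$ is an affine function of at most one variable $\tau_\alpha$. In an active context, $W_\alpha=1$ and $|y_\alpha|\le\ell_\alpha/2$. So the last summand changes the entry by a relative amount of at most $\eta/2$, and $\hat p\le p\le3K\hat p$ there. In an inactive context, $p=\hat p$.

*The generators.* The array $\hat p$ is log-supermodular, since $\log W_\alpha$ is convex in $|\alpha|$ and $(u+v)|\alpha|$ is supermodular. Consider incomparable worlds $x,x'$ with contexts $\alpha,\beta$.

- If $\alpha,\beta$ are incomparable and both inactive, then $p_xp_{x'}=\hat p_x\hat p_{x'}\le p_{x\wedge x'}\,p_{x\vee x'}$.
- If they are incomparable and at least one is active, then $W_{\alpha\wedge\beta}W_{\alpha\vee\beta}\ge R\,W_\alpha W_\beta$. Hence $p_xp_{x'}\le R\,\hat p_x\hat p_{x'}\le p_{x\wedge x'}\,p_{x\vee x'}$.
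- If $\alpha<\beta$, then the factors $W$ and $\ell$ cancel in the ratio $p_{x\wedge x'}\,p_{x\vee x'}/(p_xp_{x'})$, and the factors $a$ contribute at least $1+\xi$. The ratio is at least $(1+\xi)(1-2\eta)\ge1$.
- If $\alpha=\beta$, then $\Delta_\alpha=2\eta\,\tau_\alpha(\tau_\alpha-2)$ when $\alpha$ is active, and $\Delta_\alpha=0$ otherwise.

Thus the only generators that can be negative are the $\Delta_\alpha$ with $\alpha$ active.

*The gain.* Put $\lambda_\alpha=\ell_\alpha W_\alpha$, $\Lambda=\sum_\alpha\lambda_\alpha$, and $Y=\sum_\alpha y_\alpha$. Then

$$\Lambda\le2K(mR)^r(1+1/m)^m\le H .$$

Also $1\le a_\alpha\le1+2m\xi\le2$, so $Z\le10\Lambda$. Let $V$ be the variance of $a_\alpha$ under the weights $\lambda_\alpha/\Lambda$. Then $V\le m^2\xi^2$, and (2) gives $f=-\Lambda^2V-\eta\Lambda Y$. Each of $\Lambda^2V$ and $\varepsilon Z^2$ is at most $\eta\Lambda/2$. Therefore, at every outcome,

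$$h:=f-\varepsilon Z^2\ \ge\ \eta\sum_\beta\lambda_\beta\,(-Y-1). \tag{7}$$

*Positivity.* Take a product as in Definition 5.2. After moving repeated factors into the square, it has the form $q^2\,\Gamma\,h^e$, where $e\in\{0,1\}$ and $\Gamma$ is a product of distinct generators. By the case analysis above,

$$\Gamma=\Gamma'\prod_{\alpha\in T}\tau_\alpha(\tau_\alpha-2)$$

for some set $T$ of active contexts and some polynomial $\Gamma'$ that is nonnegative on $[1,K]^M$.

The polynomial $q^2\Gamma'h^e$ has degree less than $d$ in $\tau$. By Lemma 5.4, the expectation we want equals its integral against a nonnegative product measure, with factor $\nu'$ for $\alpha\in T$ and $\nu$ elsewhere. This settles the case $e=0$.

For $e=1$, by (7) it suffices to show that $q^2\Gamma'\lambda_\beta(-Y-1)$ has nonnegative integral for each $\beta$. A generator of degree $j$ involves at most $2j$ of the variables $\tau_\alpha$, and $\deg\Gamma\le D-2$. So $\lambda_\beta$ and the factors of $\Gamma$ together involve at most $2D$ variables, including all those in $T$.

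Fix the values of these variables. Then $\Gamma'\lambda_\beta$ is a nonnegative constant, and the remaining variables are independent with law $\nu$. Since $-Y-1=M-1-\sum_\alpha(\tau_\alpha-1)$, Lemma 5.5 gives

$$\mathbb E[q^2(-Y-1)]\ge\Big(M-1-2DK-\frac{3M}4-\frac{3KD}2\Big)\,\mathbb E[q^2]\ge0,$$

where the last step uses $M\ge126\,d^3$. □

5.2. AMPLIFYING THE GAIN. We now join the two records through many independent copies of this construction. Each copy is paired with its mirror image, which keeps both records unbiased.

**PROPOSITION 5.7.** *Suppose that there is a $(2D,\varepsilon)$-pseudo-prior on $\{0,1\}^{m+2}$, with $\varepsilon>0$. Let $0<\rho<1/4$, and let $k$ satisfy $(1+\varepsilon)^k\ge(1+4\rho)/(1-4\rho)$. Then there is a $(D,\rho)$-pseudo-prior on $\{0,1\}^{2km+2}$.*

PROOF. Take independent copies $p^1,\dots,p^k$ of the given pseudo-prior. With a bar denoting bit-wise complement, put

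$$p^*_{uv\,\alpha_1\beta_1\cdots\alpha_k\beta_k}=\prod_{j=1}^kp^j_{uv\alpha_j}\;p^j_{\bar u\bar v\bar\beta_j}.$$

Call a polynomial *admissible* if it is a nonnegative combination of products of generators of the copies and their forms $h^j=f(p^j)-\varepsilon Z(p^j)^2$. The entries of $p^*$ are admissible.

Complementation exchanges meets and joins. So a generator $\Delta$ of $p^*$ has the form

$$\prod_{i=1}^{2k}(\mu_i+g_i)-\prod_{i=1}^{2k}\mu_i,$$

where each $\mu_i$ is a quadratic monomial in one copy, and $g_i$ is zero or a generator of that copy. It is therefore admissible.

Next, put $I=\prod_jP^j_{00}P^j_{11}$ and $J=\prod_jP^j_{10}P^j_{01}$. Then $P^*_{00}=P^*_{11}=I$ and $P^*_{10}=P^*_{01}=J$. In each copy,

$$P_{10}P_{01}=(1+\varepsilon)P_{00}P_{11}+h+\varepsilon\,(Z^2-P_{00}P_{11}),$$

and the last summand has nonnegative coefficients. Hence $J-(1+\varepsilon)^kI$ is admissible. By the choice of $k$, so is

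$$f(p^*)-\rho\,Z(p^*)^2=(J+I)\big((1-4\rho)J-(1+4\rho)I\big).$$

In all these expansions, a form of degree $e$ in $p^*$ becomes a combination of products of degree $2e$ in each copy. Thus a product of degree at most $D$ as in Definition 5.2 becomes a nonnegative combination of expressions $q^2\prod_j\Gamma_j(p^j)$. Here $\Gamma_j$ is a product of generators and factors $h^j$, and $2\deg_jq+\deg\Gamma_j\le2D$, where $\deg_j$ is the degree in copy $j$.

By hypothesis, the bilinear form $(s,s')\mapsto\mathbb E[ss'\Gamma_j]$ is positive semidefinite on the polynomials in $p^j$ of degree at most $\deg_jq$. By independence, $\mathbb E[q^2\prod_j\Gamma_j]$ is the value at $(q,q)$ of the tensor product of these forms. It is therefore nonnegative. □

PROOF OF THEOREM 5.1. For (a), apply Proposition 5.6 with $m=n-2$, $r=\lfloor m/2\rfloor$, and

$$d=\Big\lfloor\Big(\tbinom mr/126\Big)^{1/3}\Big\rfloor=\Omega(N^{1/3}/n^{1/6}).$$

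Since $d\le2^n$, we have $\varepsilon\ge2^{-O(n^2)}$. Now use Lemma 5.3.

For (b), fix $\rho$ with $\gamma<\rho<1/4$. Given $D$, apply Proposition 5.6 with $d=2D+1$, $r=1$, and $m=126\,d^3$. This gives a $(2D,\varepsilon)$-pseudo-prior with $H=O(D^9)$ and $1/\varepsilon=O(D^{24})$. Proposition 5.7, with $k=O(D^{24})$, then gives a $(D,\rho)$-pseudo-prior on $n_0=O(D^{27})$ records.

By Lemma 5.3 there is no $\gamma$-refutation of degree at most $D$ on $n_0$ records. By Proposition 2.5 there is none for any $n\ge n_0$. □

## 6. *Conclusion*

For log-supermodular priors, the sum-of-squares heuristic cannot replace the combinatorial criteria for privacy. It needs degree linear in the number of possible databases to clear a disclosure that monotonicity clears at once, and no constant degree gives a nontrivial constant bound on the gain. The same analysis shows that the worst-case certificate degree of the FKG inequality on the cube is $\Theta(N)$.

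Three questions remain. The least certificate degree for the two-record pair lies between $N/4+1$ and $N/2$, and we do not know its exact value. Our linear upper bound for refutations uses the conditions $p_x\ne0$; without them we have proved only the lower bound. Finally, we do not know whether a constant tolerance $\gamma$ already forces degree $N^{\Omega(1)}$.

REFERENCES

AHLSWEDE, R., AND DAYKIN, D. E. 1978. An inequality for the weights of two families of sets, their unions and intersections. *Z. Wahrsch. Verw. Gebiete 43*, 183–185.

BALDI, L., AND SLOT, L. 2023. Degree bounds for Putinar's Positivstellensatz on the hypercube. arXiv:2302.12558.

BARAK, B., BRANDÃO, F., HARROW, A., KELNER, J., STEURER, D., AND ZHOU, Y. 2012. Hypercontractivity, sum-of-squares proofs, and their applications. In *Proceedings of STOC*. 307–326.

CHAN, S. H., AND PAK, I. 2026. Equality conditions for correlation inequalities. arXiv:2607.06275.

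EFRON, B., AND STEIN, C. 1981. The jackknife estimate of variance. *Ann. Statist. 9*, 586–596.

EVFIMIEVSKI, A., FAGIN, R., AND WOODRUFF, D. 2010. Epistemic privacy. *J. ACM 58*, 1, Article 2.

FORTUIN, C. M., KASTELEYN, P. W., AND GINIBRE, J. 1971. Correlation inequalities on some partially ordered sets. *Comm. Math. Phys. 22*, 89–103.

GLADKOV, N. 2025. Ph.D. dissertation, University of California, Los Angeles. (Cited after Chan and Pak [2026].)

GRIGORIEV, D. 2001. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci. 259*, 613–622.

GRIGORIEV, D., AND VOROBJOV, N. 2001. Complexity of Null- and Positivstellensatz proofs. *Ann. Pure Appl. Logic 113*, 153–160.

IKENMEYER, C., AND PAK, I. 2022. What is in #P and what is not? arXiv:2204.13149.

O'DONNELL, R., AND ZHOU, Y. 2013. Approximability and proof complexity. In *Proceedings of SODA*. 1537–1556.

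ŠPALEK, R. 2008. A dual polynomial for OR. arXiv:0803.4516.

STENGLE, G. 1974. A Nullstellensatz and a Positivstellensatz in semialgebraic geometry. *Math. Ann. 207*, 87–97.

STENGLE, G. 1996. Complexity estimates for the Schmüdgen Positivstellensatz. *J. Complexity 12*, 167–174.
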